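# Recovery of flat tubal-rank-one tensors without the incoherence penalty. A dichotomy between real and complex frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the completion of a real $n\times n\times n_3$ tensor of tubal rank one from a subset of its tubes, assuming that the entries of each Fourier slice have comparable nonzero moduli. Existing landscape guarantees for the Burer–Monteiro approach penalise large rows of the factors. We ask how much of this penalty can be removed.

At the one or two real frequencies, removing it fails as early as possible: every connected sampling pattern that misses a tube produces a spurious valley. At all other frequencies it can be removed. If $n_3$ is polynomial in $n$ and tubes are sampled independently with probability $p\gtrsim(\log^4 n/n)^{1/3}$, then with high probability these frequencies have neither spurious local minima nor spurious valleys, whatever their relative strengths. Finally, randomness cannot be replaced by a spectral gap. We construct regular expander masks, of density up to $2/5-o(1)$, with spurious local minima at a complex frequency.

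*Keywords:* Tensor completion, t-product, Burer–Monteiro approach, Spurious valleys, Expander graphs

## 1. Introduction

In optical coherence tomography (OCT), a volume is acquired one depth profile at a time, so subsampling removes whole tubes of a third-order tensor. The t-product of Kilmer and Martin [10] suits this situation. A Fourier transform along the tubes turns the recovery of a low-tubal-rank tensor into a family of matrix completion problems with a common mask.

On the computational side, one usually optimises over the factors of the unknown, following Burer and Monteiro [5]. For matrices, Ge, Lee and Ma [8] and Ge, Jin and Zheng [7] proved that all local minima are global under random sampling, provided that large rows of the factors are penalised. Chen and Li [6] lowered the sampling rate, with the same penalty. Assoweh, Chrétien and Tamadazte [3] extended the approach to tubal tensors and applied it to OCT. They penalise every frequency, and their sampling rate grows as the sixth power of the condition number. Tensor sensing, where a restricted isometry property makes the penalty unnecessary, is treated in [2].

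Much less is known about completion without the penalty. Gradient descent succeeds from a spectral initialisation [14] or, in rank one, from a small random one [11], but these results concern particular trajectories. Special deterministic masks can produce many spurious minima [16], [17]. Josz and Li [9, Example 1] exhibit a real $2\times2$ problem that has no spurious local minimum and yet traps gradient descent at infinity.

Our goal is to find out how far the penalty of [3] can be removed. We work in tubal rank one, with *flat* Fourier slices, meaning that the entries of each slice have comparable nonzero moduli. The answer depends on a distinction which plays no role in [3]: a real tensor has at most two real frequencies, and all its other slices are factorised over $\mathbb C$.

- At a real frequency, the unpenalised objective has a spurious valley for every connected mask other than the full one.
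- At the complex frequencies, it has no spurious local minimum or valley, with high probability, once about $n^{5/3}\log^{4/3}n$ random tubes are observed and $n_3$ is polynomial in $n$.
- The second statement fails for some regular masks whose second singular value has optimal order.

The first statement is an elementary extension of the example in [9]. The other two are our main contributions. We know of no earlier global landscape guarantee for unpenalised asymmetric least-squares completion under Bernoulli sampling with $p\to0$.

The closest analogue is synchronisation, where replacing signs by phases is known to remove spurious minima [4], [13]. In that problem all amplitudes are fixed, and expansion of the graph suffices [1]. Here the amplitudes are free, so a few rows can dominate the others by an arbitrary factor. This is why expansion no longer suffices and a different proof is needed.

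### 1.1. The completion problem

Let $\mathcal M^\star\in\mathbb R^{n\times n\times n_3}$ have tubal rank one. We observe, without noise, the tubes $\mathcal M^\star(i,j,:)$ for $(i,j)$ in a *mask* $\Omega\subset[n]^2$. A *Bernoulli mask* contains each pair independently with probability $p$. For other masks we put $p=|\Omega|/n^2$. The objective of [3] is

$$
F(\mathcal U,\mathcal V)=\frac2p\|\mathcal U*\mathcal V^\top-\mathcal M^\star\|_\Omega^2+\frac12\|\mathcal U^\top*\mathcal U-\mathcal V^\top*\mathcal V\|_F^2+Q(\mathcal U,\mathcal V), \tag{1}
$$

where $\mathcal U,\mathcal V\in\mathbb R^{n\times1\times n_3}$, the norm $\|\cdot\|_\Omega$ runs over the observed tubes, and $Q$ is the incoherence penalty recalled in Section 3.

### 1.2. Plan of the paper

Section 2 fixes the notations and the optimality conditions. Section 3 splits (1) into frequencies. Section 4 states the results, Section 5 illustrates them on a simple OCT model, and Section 6 lists what remains open. The proofs are in Section 7.

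## 2. Preliminaries

### 2.1. Notations

We assume $n\ge2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1_J$ for the indicator vector of $J$, and $\mathrm i$ for the imaginary unit. The letters $c,C$ denote positive constants that depend only on the flatness parameter $\nu$ of Definition 2.

A mask is identified with its matrix $A\in\{0,1\}^{n\times n}$ and with the corresponding bipartite graph. It is *connected* or *$d$-regular* if this graph is.

### 2.2. Optimality conditions

We regard $\mathbb C^n$ as $\mathbb R^{2n}$. A *second-order critical point* has zero gradient and positive semidefinite Hessian. Since unpenalised objectives need not be coercive, we must also account for traps at infinity.

**Definition 1.** Let $G$ be a $C^2$ function with minimum $0$. A *spurious valley* is a connected component of a set $\{G<\gamma\}$ on which $\inf G>0$. We call $G$ *benign* if it vanishes at all its second-order critical points and every set $\{G<\gamma\}$, $\gamma>0$, is connected.

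A benign function has no spurious local minimum and no spurious valley.

## 3. Background on the tubal algebra

The t-product is the matrix product in which tubes are multiplied by circular convolution. The discrete Fourier transform along the tubes turns it into a slice-by-slice matrix product, and turns transposition into conjugate transposition [10].

Index the frequencies by $k\in\mathbb Z/n_3\mathbb Z$. We call $k$ *real* if $k=-k$, and *complex* otherwise. The real frequencies are $0$ and, for even $n_3$, also $n_3/2$.

Let $M_k$ be the $k$-th Fourier slice of $\mathcal M^\star$. Let $u_k$ be that of $\mathcal U$, and $v_k$ the conjugate of that of $\mathcal V$. By Parseval's identity, $F=n_3^{-1}\sum_kF_k(u_k,v_k)$, where

$$
F_k(u,v)=\frac2p\sum_{(i,j)\in\Omega}|u_iv_j-(M_k)_{ij}|^2+\frac12\big(\|u\|^2-\|v\|^2\big)^2+\lambda_k\sum_{i=1}^n\Big[(|u_i|-\alpha)_+^4+(|v_i|-\alpha)_+^4\Big]. \tag{2}
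$$

The last term defines $Q$. In [3] all the weights $\lambda_k$ are equal and positive, whereas we allow any $\lambda_k=\lambda_{-k}\ge0$.

The variables at $-k$ are the conjugates of those at $k$, and there is no other relation between frequencies. Thus $F_k$ is minimised over $\mathbb R^n\times\mathbb R^n$ when $k$ is real, and over $\mathbb C^n\times\mathbb C^n$ when $k$ is complex.

**Definition 2.** A matrix is *$\nu$-flat* if it equals $ab^\top$, where $a$ and $b$ have no zero coordinate and
$$\max_i|a_i|\le\nu\min_i|a_i|,\qquad \max_j|b_j|\le\nu\min_j|b_j|.$$
A tensor is *$\nu$-flat* if all its Fourier slices are.

Flatness implies incoherence with parameter $\nu^2$. It restricts neither the phases nor the relative sizes of different slices.

## 4. Main results

We begin with the lower bound at the real frequencies.

**Theorem 4.1.** *Let $\Omega\ne[n]^2$ be connected. Let $k$ be a real frequency such that $M_k$ is $\nu$-flat, and put $\sigma=\min_{i,j}|(M_k)_{ij}|$.*

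- *If $\lambda_k=0$, then $F_k$ has a spurious valley.*
- *If $\lambda_k>0$ and $\alpha^2\ge4\nu^7n^{5/2}\sigma$, then $F_k$ has a spurious valley containing a local minimum.*

*Proof.* See Section 7.2. ∎

The second case arises when $\alpha$ is tuned to the strongest slice and a real slice is much weaker. The complex frequencies behave differently.

**Theorem 4.2.** *For every $\nu\ge1$ there is a constant $C_\nu$ with the following property. Let $\mathcal M^\star$ be a fixed $\nu$-flat tensor, and let $\Omega$ be a Bernoulli mask with*

$$
np^2\ge C_\nu\log^2n\,\Big(\frac{\log^2n}{p}+\log n_3\Big). \tag{3}
$$

*Then, with probability at least $1-2n^{-10}$, the function $F_k$ with $\lambda_k=0$ is benign at every complex frequency $k$.*

When $\log n_3\le n^{1/3}$, condition (3) amounts to $p\ge C(\log^4n/n)^{1/3}$. It involves no condition number.

One can avoid real frequencies altogether by changing a sign. The *negacyclic* t-product multiplies tubes as polynomials modulo $z^{n_3}+1$ instead of $z^{n_3}-1$, with transposition induced by $z\mapsto z^{-1}$. Its slices are the evaluations at the roots of $z^{n_3}=-1$.

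**Corollary 4.3.** *Let $\Omega$ be a Bernoulli mask satisfying (3), and let $Q=0$. Each of the following statements holds with probability at least $1-2n^{-10}$.*

- *If $\mathcal M^\star$ is $\nu$-flat, then at every second-order critical point of (1), each tube of $\mathcal U*\mathcal V^\top-\mathcal M^\star$ is constant when $n_3$ is odd, and $2$-periodic when $n_3$ is even.*
- *If $n_3$ is even and the negacyclic slices of $\mathcal M^\star$ are $\nu$-flat, then the negacyclic version of (1) is benign.*

*Proof of Theorem 4.2 and Corollary 4.3.* See Section 7.4. ∎

Our second lower bound shows that the degrees and the spectral gap of the mask do not suffice for Theorem 4.2.

**Theorem 4.4.** *There is an absolute constant $C_0$ such that the following holds. Let $d\ge12$ with $d\equiv2\pmod{10}$, let $m\ge1$ be an integer, and put $n=5m(d+2)/2$. There is a $d$-regular mask, with second singular value at most $C_0\sqrt d$, having this property. For every $\nu>1$, there is a $\nu$-flat matrix $M_k$ for which the complex objective (2) with $\lambda_k=0$ has a local minimum $(u,v)$ satisfying*

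$$
\|uv^\top-M_k\|_\Omega^2\ge(1-4/d)\,\|M_k\|_\Omega^2 .
$$

For $m=1$ and large $d$, the density of these masks tends to $2/5$. As $\nu\to1$, no such example can have density bounded above $4/5$:

**Proposition 4.5.** *Let $\Omega$ be connected, with more than $\frac{4\nu^2}{4\nu^2+1}n$ entries in every column. Then the complex objective (2) with $\lambda_k=0$ is benign for every $\nu$-flat $M_k$.*

*Proof of Theorem 4.4 and Proposition 4.5.* See Section 7.5. ∎

## 5. Illustration on a model of OCT volumes

Consider the idealised layered medium

$$
\mathcal M^\star(i,j,t)=a_ib_j\,g(t-h_i-h'_j).
$$

Here $g$ is a real, finitely supported depth profile, the integers $h_i+h_j'$ describe the surface, and $a_i,b_j\in[1,\nu]$ are gains. Suppose that all shifted profiles fit in the depth window, and that $\hat g(z)=\sum_tg(t)z^t$ has no zero on the unit circle.

The slice at $z$ has entries $\hat g(z)(a_iz^{h_i})(b_jz^{h_j'})$. The tensor is therefore $\nu$-flat for both products, however widely $|\hat g|$ varies.

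Take a Bernoulli mask with $p\le1/2$ satisfying (3), and no penalty. The following conclusions hold with high probability. For odd depth, every local minimum recovers every depth profile up to an additive constant. For even depth, the same data give a spurious valley with the usual t-product and a benign landscape with the negacyclic one. These statements are asymptotic, and we do not claim that the constants cover the volume sizes used in [3].

## 6. Conclusion and Perspectives

For flat tensors of tubal rank one sampled at rate (3), the penalty can be deleted exactly at the complex frequencies, unless every tube is observed. Even there, a guarantee needs more from the mask than regularity and a spectral gap of optimal order.

We do not know whether the exponent $1/3$ is optimal. Theorem 4.4 gives no lower bound for Bernoulli masks, and a well-tuned penalty handles a single flat slice at a rate of order $\log n/n$ in the real case [7]. We have not treated higher tubal rank, slices that are incoherent but not flat, noise, or the running time of any algorithm.

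## 7. Proofs of the results

We fix one frequency and drop its index, so that $k$ is free to denote a column. Multiply the coordinates of $u,v$ by suitable unimodular constants (signs in the real case), and divide both vectors by $\sqrt\sigma$, where $\sigma$ is the smallest modulus of an entry of the slice. This multiplies (2) by a constant and replaces $\alpha$ by $\alpha/\sqrt\sigma$. The slice becomes $ab^\top$ with $a,b\in[1,\nu]^n$. We put

$$
f(u,v)=\sum_{i,j}A_{ij}|u_iv_j-a_ib_j|^2 .
$$

### 7.1. Concentration inequalities for the mask

In this subsection $A$ is a Bernoulli mask satisfying (3). Taking $C_\nu$ large forces $n$ to be large. Put

$$
B=A-p\mathbf 1\mathbf 1^\top,\qquad K=\Big\lceil\frac{100\log n}p\Big\rceil,\qquad\Lambda=\frac{\log^2n}p+\log n_3 .
$$

**Lemma 1.** *With probability at least $1-n^{-10}$:*

*(a) the mask is connected, and all its row and column sums lie in $[np/2,2np]$;*

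*(b) every $K\times K$ submatrix contains between $pK^2/2$ and $2pK^2$ ones;*

*(c) $\|B\|\le C\sqrt{np}$.*

*Proof.* The degree bounds follow from Chernoff's inequality. Two given columns have no common neighbour with probability at most $e^{-np^2}$, which gives connectivity. Property (b) fails with probability at most $2n^{2K}e^{-pK^2/8}$.

For (c) we use [12, Theorem 5.2]. It states that if a graph on $N$ vertices has independent edges of probability at most $D/N$, with $D\ge\log N$, then its centred adjacency matrix has norm at most $C_r\sqrt D$ with probability at least $1-N^{-r}$. Apply it with $N=2n$, $D=2np$ and $r=11$. ∎

The next lemma contains the information that a spectral gap does not provide. Let $\tau$ be a sequence of distinct columns, possibly empty. For a row $i$, let $\tau(i)$ be the first term $j$ of $\tau$ with $A_{ij}=1$, if there is one. For $x,y\in\mathbb R^n$, define

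$$
H_\tau(x,y)=\sum_{i:\ \tau(i)\text{ exists}}a_i^2\,x_{\tau(i)}\Big(\sum_{k\ne\tau(i)}A_{ik}y_k+\frac p2\,y_{\tau(i)}\Big).
$$

**Lemma 2.** *Fix $a\in[1,\nu]^n$. Outside an event of probability at most $n^{-10}/n_3$, property (b) implies that*

$$
H_\tau(y,y)\le C\sqrt{np^2\Lambda}\,\big(\|y\|^2\log n+p\|y\|_1^2\big)
$$

*for every $\tau$ and every $y\in\mathbb R^n$ with $\sum_jy_j=0$.*

*Proof.* *The mean.* Fix $\tau$ and relabel the columns so that $\tau=(1,\dots,l)$. The event $\tau(i)=j$ has probability $p(1-p)^{j-1}$. On it, $A_{ik}=0$ for $k<j$, while the entries with $k>j$ are unconditioned. With $t_j=\sum_{k\ge j}y_k$, we have $2y_jt_{j+1}+y_j^2=t_j^2-t_{j+1}^2$. Summation by parts gives

$$
\mathbb EH_\tau(y,y)=\frac{p^2\|a\|^2}2\sum_{j\le l}(1-p)^{j-1}(t_j^2-t_{j+1}^2)\le\frac{p^2\|a\|^2}2\,t_1^2=0. \tag{4}
$$

*Short sequences and small sets.* Let $h=\lceil1/p\rceil$. Fix $\tau$ of length at most $K$, and nonempty sets $J,L$ of at most $h$ columns. Then $H_\tau(\mathbf 1_J,\mathbf 1_L)=\sum_ia_i^2Y_i$ with independent $Y_i\ge0$.

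The variable $Y_i$ vanishes unless $\tau(i)=j$ for some $j\in J$. In that case $A_{ij}=1$ and $Y_i\le W_{ij}+p$, where $W_{ij}=\sum_{k\in L\setminus\{j\}}A_{ik}$. This binomial variable is independent of $A_{ij}$ and has mean at most $p|L|\le2$. Hence

$$
\mathbb E[Y_i^2e^{Y_i}]\le\sum_{j\in J}p\,\mathbb E\big[(W_{ij}+p)^2e^{W_{ij}+1}\big]\le Cp^2|J||L|.
$$

It follows that $\mathbb E\exp(\theta a_i^2(Y_i-\mathbb EY_i))\le\exp(C\theta^2p^2|J||L|)$ for $|\theta|\le\nu^{-2}$. By Chernoff's method, the sum deviates from its mean by at most $C(\sqrt{np^2|J||L|t}+t)$, with probability at least $1-2e^{-t}$.

There are at most $(n+1)^{K+2h}\le e^{C\Lambda}$ triples $(\tau,J,L)$. Take $t$ to be a large multiple of $\Lambda$, and recall that $\Lambda\le np^2$. With the required probability, all these triples satisfy

$$
|(H_\tau-\mathbb EH_\tau)(\mathbf 1_J,\mathbf 1_L)|\le C\sqrt{np^2\Lambda\,|J||L|}.
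$$

*Long sequences.* For arbitrary $\tau$, let $\tau'$ be its truncation to at most $K$ terms. If $\tau'\ne\tau$, then (b) shows that fewer than $K$ rows have no neighbour in $\tau'$. Only these rows contribute to $(H_\tau-H_{\tau'})(\mathbf 1_J,\mathbf 1_L)$. By (b) again, their contribution lies between $0$ and $\nu^2(2pK^2+K)\le C\Lambda$. So the bilinear form $G=H_\tau-\mathbb EH_{\tau'}$ satisfies

$$
|G(\mathbf 1_J,\mathbf 1_L)|\le C\sqrt{np^2\Lambda\,|J||L|}\qquad(|J|,|L|\le h). \tag{5}
$$

*General vectors.* Write a nonnegative vector as $y=\int_0^\infty\mathbf 1_{\{y>t\}}\,dt$. Split a level set of size $q(t)$ into blocks of size $h$ and a remainder. The square roots of their sizes add up to at most $\sqrt{q(t)}+\sqrt p\,q(t)$. If $y^*$ is the decreasing rearrangement of $y$, then

$$
\int_0^\infty\sqrt{q(t)}\,dt=\sum_ky_k^*(\sqrt k-\sqrt{k-1})\le C\sqrt{\log n}\,\|y\|,\qquad\int_0^\infty q(t)\,dt=\|y\|_1.
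$$

Treating positive and negative parts separately, we can thus write any $y$ as $\sum_{|J|\le h}\gamma_J\mathbf 1_J$ with
$$\sum_J|\gamma_J|\sqrt{|J|}\le C\big(\sqrt{\log n}\,\|y\|+\sqrt p\,\|y\|_1\big).$$
Now apply (5) to bound $G(y,y)$, and (4) to $\tau'$. ∎

### 7.2. The case of a real frequency

*Proof of Theorem 4.1.* Choose an inclusion-maximal nonempty rectangle $S\times T$ disjoint from $\Omega$. Every row in $S$ has a neighbour in $T^c$, by connectivity. Every row in $S^c$ has a neighbour in $T$, by maximality. The corresponding statements hold for columns. Moreover,

$$
e=\sum_{i\notin S,\ j\notin T}A_{ij}a_i^2b_j^2>0,
$$

since otherwise no edge would join $S\cup T^c$ to $S^c\cup T$.

Let $O$ be the open orthant in which $u$ is positive on $S$ and negative on $S^c$, while $v$ is negative on $T$ and positive on $T^c$. On its closure, $u_iv_j\le0$ on $S^c\times T^c$, so $f\ge e$.

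On its boundary some coordinate vanishes. This coordinate meets an observed entry in $S\times T^c$ or $S^c\times T$, which costs at least $1$. Hence $F\ge2(e+1)/p$ on $\partial O$.

For $t=2\nu^2n$, consider the point of $O$ given by

$$
u=(t\,a_S,\,-a_{S^c}/t),\qquad v=(-t\,b_T,\,b_{T^c}/t).
$$

Since $e\le\nu^4n^2$, it satisfies $f=e(1+t^{-2})^2\le e+3/4$. Both vectors have norm in $[t,t\nu\sqrt n]$. After we rescale them to equal norms without changing $uv^\top$, every squared coordinate is at most $\nu^3t^2\sqrt n=4\nu^7n^{5/2}$.

In both cases of the theorem, the last two terms of (2) vanish at this point. They also vanish at a balanced exact factorisation, so $\min F=0$. Thus $\{F<2(e+1)/p\}$ has a component inside $O$, on which $F\ge2e/p>0$.

If $\lambda>0$, then $F$ is coercive. It attains its minimum over the closure of this component, necessarily at an interior point. ∎

### 7.3. Study of the Hessian at a complex frequency

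From now on $u,v\in\mathbb C^n$, $\lambda=0$, and the mask is connected. To detect valleys at infinity, we study

$$
f_\varepsilon=f+\varepsilon(\|u\|^2+\|v\|^2),\qquad\varepsilon\ge0 .
$$

At a second-order critical point $(u,v)$ of $f_\varepsilon$, put

$$
D_i=\varepsilon+\sum_jA_{ij}|v_j|^2,\qquad z_i=\sum_jA_{ij}b_jv_j,
$$

$$
E_j=\varepsilon+\sum_iA_{ij}|u_i|^2,\qquad m_j=\sum_iA_{ij}a_iu_i,\qquad d_j=\sum_iA_{ij}a_i^2 .
$$

We have $E_j>0$. Otherwise $\varepsilon=0$ and $u$ vanishes on the neighbours of $j$. Choose one neighbour $i$, and replace $(u_i,v_j)$ by $(\xi t,v_j+t)$. The coefficient of $t^2$ in $f$ is then $\xi^2D_i-2\xi a_ib_j$, which is negative for small $\xi>0$. In the same way, $D_i>0$.

The first-order conditions therefore read

$$
u_i=a_i\bar z_i/D_i,\qquad v_j=b_j\bar m_j/E_j. \tag{6}
$$

Define

$$
g_j=\frac{|m_j|^2}{E_j},\qquad\rho_j=\frac{g_j}{d_j}\in[0,1],\qquad c_j=\frac{\operatorname{Im}m_j}{\sqrt{d_jE_j}},
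$$

$$
y_j=b_j\operatorname{Im}v_j,\qquad\pi_{ij}=\frac{A_{ij}|v_j|^2}{D_i},\qquad\ell_j=\sum_ia_i^2\pi_{ij}.
$$

The number $\rho_j$ measures how well column $j$ is fitted, since

$$
\sum_iA_{ij}|u_iv_j-a_ib_j|^2+\varepsilon|v_j|^2=b_j^2d_j(1-\rho_j). \tag{7}
$$

**Lemma 3.** *At every second-order critical point of $f_\varepsilon$,*

$$
\sum_j\frac{b_j^2d_j^2}{E_j}(1-\rho_j)(1-4c_j^2)\le\varepsilon\|a\|^2, \tag{8}
$$

*and, for every $j$,*

$$
g_j\ge\ell_j,\qquad g_jy_j=\sum_ia_i^2\pi_{ij}(Ay)_i. \tag{9}
$$

*Proof.* The second derivative of $f_\varepsilon$ is nonnegative along every smooth curve through the point. The two curves used below have no real counterpart.

First replace $u$ by $u+\mathrm ita$, and re-optimise $v$ by (6). Then

$$
m_j(t)=m_j+\mathrm itd_j,\qquad E_j(t)=E_j+2t\operatorname{Im}m_j+t^2d_j .
$$

Consequently $d_jE_j(t)-|m_j(t)|^2$ does not depend on $t$. By (7), the value along this curve is

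$$
\varepsilon\|u+\mathrm ita\|^2+\sum_jb_j^2d_j(1-\rho_j)\frac{E_j}{E_j(t)} .
$$

The coefficient of $t^2$ in $E_j/E_j(t)$ is $-d_j(1-4c_j^2)/E_j$. This proves (8).

Next multiply one coordinate $v_j$ by $e^{\mathrm it}$, and re-optimise $u$. The $D_i$ do not change, and the value is a constant minus $\sum_ia_i^2|z_i(t)|^2/D_i$. Up to a constant, this equals

$$
-2\operatorname{Re}\Big[e^{\mathrm it}b_jv_j\sum_i\frac{A_{ij}a_i^2(\bar z_i-b_j\bar v_j)}{D_i}\Big]=-2b_j^2(g_j-\ell_j)\cos t,
$$

where we used (6). Hence $g_j\ge\ell_j$.

Finally, (6) gives $E_jv_j/b_j=\sum_iA_{ij}a_i^2z_i/D_i$. Take imaginary parts and multiply by $|v_j|^2$. Since $E_j|v_j|^2=b_j^2g_j$ and $\operatorname{Im}z=Ay$, we obtain the identity in (9). ∎

**Lemma 4.** *Suppose that there is a number $\Theta$, which may depend on $A,a,b$, such that*

$$
\sum_j\frac{1-\rho_j}{E_j}\le\Theta\varepsilon \tag{10}
$$

*for every $\varepsilon\ge0$ and every second-order critical point of $f_\varepsilon$. Then $f$ and $F$ are benign, and they vanish only where $uv^\top=ab^\top$.*

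*Proof.* By (7) and $E_j\le\varepsilon+\|u\|^2$, every such point satisfies

$$
f(u,v)\le\nu^4n\Theta\,(\varepsilon^2+\varepsilon\|u\|^2). \tag{11}
$$

For $\varepsilon=0$ this gives $f=0$. By connectivity of the mask, $f=0$ implies $uv^\top=ab^\top$.

*Sublevel sets of $f$.* Let $V$ be a component of $\{f<\gamma\}$, with infimum $\gamma_0$. Fix $0<\theta<\gamma-\gamma_0$. For all small $\varepsilon>0$, the coercive function $f_\varepsilon$ has minimum less than $\gamma_0+\theta$ on $\overline V$. Since $f=\gamma$ on $\partial V$, a minimiser lies in $V$ and is second-order critical. It also satisfies $\varepsilon\|u\|^2\le\theta$.

Thus (11) yields $\gamma_0\le\nu^4n\Theta(\varepsilon^2+\theta)$. Letting $\varepsilon$ and then $\theta$ tend to zero shows that $\gamma_0=0$.

Take a sequence in $V$ along which $f\to0$. The set $V$ is invariant under the connected group of rescalings $(u,v)\mapsto(su,v/s)$, $s\in\mathbb C^*$, so we may arrange that $u_1=a_1$. Connectivity of the mask then forces $(u,v)\to(a,b)$. Every component therefore contains $(a,b)$, and $f$ is benign.

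*The balancing term.* Let $\Psi(u,v)=(su,v/s)$ with $s=\sqrt{\|v\|/\|u\|}$, and let $\Psi=0$ if either factor vanishes. This map is continuous, and $F\circ\Psi=2f/p$.

At a second-order critical point of $F$, differentiating along real rescalings gives $\|u\|=\|v\|$. If the point is nonzero, then $\Psi$ fixes it and is smooth near it, so it is second-order critical for $f$. The same conclusion holds at the origin, where the balancing term is quartic. Hence $F=0$ at the point.

Lastly, every point is joined to its image under $\Psi$ by a path along which $F$ does not increase. So $\{F<\gamma\}$ is the connected set $\Psi(\{2f/p<\gamma\})$ with paths attached, and it is connected. ∎

### 7.4. Proof of Theorem 4.2

We work on the event that Lemma 1 holds and that Lemma 2 holds for the vector $a$ of every complex slice. It has probability at least $1-2n^{-10}$. On this event, $np/2\le d_j\le2\nu^2np$.

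Take a second-order critical point of $f_\varepsilon$. Multiply $u$ and $v$ by opposite phases so that $\sum_jb_jv_j$ is real. Then

$$
\sum_jy_j=0,\qquad Ay=By .
$$

Since $b_j^2d_jc_j^2/E_j=(\operatorname{Im}v_j)^2\le y_j^2$, inequality (8) gives

$$
\sum_j\frac{1-\rho_j}{E_j}\le\frac C{np}\Big(\frac\varepsilon p+\|y\|^2\Big).
$$

By Lemma 4, it suffices to prove that $\|y\|^2\le\varepsilon/p$. Suppose the contrary. Then $y\ne0$ and

$$
\sum_{j:\ \rho_j\le1/2}\frac1{E_j}\le\frac{C\|y\|^2}{np}. \tag{12}
$$

#### 7.4.1. Localisation of the imaginary part

We first show that

$$
\sum_jg_jy_j^2\ge c\,np\,\|y\|^2 \tag{13}
$$

and

$$
\|y\|_1\le C\sqrt K\,\|y\|. \tag{14}
$$

By (6), $y_j^2\le b_j^4d_j\rho_j/E_j$. For $\theta\le1/2$, (12) therefore gives $\sum_{\rho_j\le\theta}y_j^2\le C\theta\|y\|^2$. Choose the constant $\theta$ so that $C\theta\le1/2$. The other columns have $g_j\ge\theta np/2$, which proves (13).

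For (14), we divide the columns into three groups.

*Well-fitted columns.* By (9), the bound $\sum_j\pi_{ij}\le1$ and Lemma 1(c),

$$
\sum_jg_j|y_j|\le\nu^2\|By\|_1\le Cn\sqrt p\,\|y\|.
$$

So the columns with $\rho_j>1/2$ contribute at most $C\|y\|/\sqrt p\le C\sqrt K\|y\|$ to $\|y\|_1$.

*Exceptional columns.* Let $I$ index the $K$ largest values of $|u_i|$, and let $u'$ be $u$ with these coordinates set to zero. Call $j$ exceptional if $E_j<p\|u'\|^2/2$. We claim that fewer than $K$ columns are exceptional, and we may assume $u'\ne0$.

Put $w_i=\min(|u_i|^2,\min_{l\in I}|u_l|^2)$. Then $\|w\|_1\ge\|u'\|^2$, and the coordinates of $w/\|w\|_1$ are at most $1/K$. This vector is therefore a convex combination of vectors $\mathbf 1_{I'}/K$ with $|I'|=K$. For any set $J$ of $K$ columns, Lemma 1(b) gives

$$
\sum_{j\in J}E_j\ge w^\top A\mathbf 1_J\ge\frac{pK}2\|u'\|^2 .
$$

This proves the claim. The exceptional columns thus contribute at most $\sqrt K\|y\|$ to $\|y\|_1$.

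*Remaining columns.* Let $J_0$ be the set of non-exceptional columns with $\rho_j\le1/2$. Put $x_i=a_i\operatorname{Im}u_i'$ and $\mu=p\sum_ix_i$. By (6),

$$
y_j=-\frac{b_j^2(\mu+r_j)}{E_j},\qquad r_j=\sum_{i\in I}A_{ij}a_i\operatorname{Im}u_i+(B^\top x)_j .
$$

By Cauchy–Schwarz, the square of the first term of $r_j$ is at most $\nu^2E_j\sum_{i\in I}A_{ij}$. Also $\|B^\top x\|^2\le Cnp\|u'\|^2$. Hence

$$
\sum_{j\in J_0}\frac{r_j^2}{E_j}\le C(Knp+n)\le CKnp .
$$

Combining this with (12), we obtain $\sum_{j\in J_0}|r_j|/E_j\le C\sqrt K\|y\|$.

If $\mu\ge0$, the positive part of $y_j$ is at most $\nu^2|r_j|/E_j$. If $\mu<0$, the same is true of its negative part. Adding the three groups, we see that either the positive or the negative part of $y$ has $\ell_1$ norm at most $C\sqrt K\|y\|$. These two norms are equal because $\sum_jy_j=0$. This proves (14).

#### 7.4.2. End of the proof

The amplitudes $|v_j|$ depend on the mask and may range over arbitrarily many scales. We eliminate them using the classical representation of proportional choice by exponential clocks.

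Keep $A,u,v$ fixed. Give column $j$ an independent exponential clock of rate $|v_j|^2$, and add a stopping clock of rate $\varepsilon$. A clock of rate zero never rings. Let $\tau$ list, in order, the columns that ring before the stopping clock. Then

$$
\mathbb P_\tau(\tau(i)=j)=\frac{A_{ij}|v_j|^2}{D_i}=\pi_{ij}.
$$

Using both parts of (9), and then (13), we get

$$
\begin{aligned}
\mathbb E_\tau H_\tau(y,y)&=\sum_{i,j}a_i^2\pi_{ij}\,y_j\Big((Ay)_i-\big(1-\tfrac p2\big)y_j\Big)\\
&=\sum_j\Big(g_j-\big(1-\tfrac p2\big)\ell_j\Big)y_j^2\\
&\ge\frac p2\sum_jg_jy_j^2\ \ge\ c\,np^2\|y\|^2 .
\end{aligned}
$$

On the other hand, Lemma 2 holds simultaneously for all $\tau$ and $y$. With (14), it gives

$$
H_\tau(y,y)\le C\sqrt{np^2\Lambda}\,\|y\|^2\log n\qquad\text{for every }\tau .
$$

Since $y\ne0$, we conclude that $np^2\le C\Lambda\log^2n$. This contradicts (3) when $C_\nu$ is large enough. ∎

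*Proof of Corollary 4.3.* The objective is a positively weighted sum of functions of independent blocks of variables, one for each class $\{k,-k\}$. A second-order critical point of the sum is second-order critical in each block. By Theorem 4.2 and Lemma 4, the error is then supported on the real frequencies. This is the first statement.

For even $n_3$, the roots of $z^{n_3}=-1$ form non-real conjugate pairs, and Parseval's identity still holds. The proof of Theorem 4.2 therefore makes every block benign. Each point of a sublevel set of the sum lies in a product of sublevel sets of the blocks which is contained in that set. Every such product is connected and contains all global minimisers, so the sum is benign. ∎

### 7.5. Deterministic masks

*Proof of Theorem 4.4.* We attach two cycles to an expander and place on each a twisted state, as in the theory of coupled oscillators [15]. The twists make the coupling through the expander vanish to second order.

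*The mask.* Put $N=d/2$ and $\delta=(d-2)/5$. By [18], a uniformly random $q\times q$ zero-one matrix with all row and column sums equal to $\delta\le q/2$ has second singular value $O(\sqrt\delta)$ with high probability. So there is such a matrix $A'$ of size $mN$ with $\sigma_2(A')\le C_1\sqrt\delta$, where $C_1$ is absolute. Bounded sizes are covered by enlarging $C_1$.

The rows of our mask are $R\sqcup S$ and its columns are $R'\sqcup T$. Here $S,T$ are copies of $\mathbb Z_{5m}$, and $R,R'$ are copies of $\mathbb Z_{5m}\times[N]$. The observed entries are the following.

- Row $(k,l)\in R$ meets columns $k,k+1\in T$.
- Column $(k,l)\in R'$ meets rows $k,k+1\in S$.
- The block $R\times R'$ is $A_0=A'\otimes\mathbf 1_5\mathbf 1_5^\top$. Here $R$ and $R'$ are identified with $[mN]\times\mathbb Z_5$ in such a way that the second coordinate of $(k,l)$ is $k\bmod5$.

The block $S\times T$ is empty. All degrees equal $5\delta+2=2N=d$. Each of the two cycle blocks has norm $\sqrt{2d}$, so Weyl's inequality gives

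$$
\sigma_2(A)\le5\sigma_2(A')+\sqrt{2d}\le C_0\sqrt d .
$$

Let $i_1,i_2\in R$ and $j_1,j_2\in R'$ be the elements $(0,1),(0,2)$ of these sets. The matrix $A'$ has two different rows. As their sums are equal, their difference takes both values $1$ and $-1$. We can therefore choose the identifications so that

$$
(e_{i_1}-e_{i_2})^\top A_0(e_{j_1}-e_{j_2})=2. \tag{15}
$$

*The target.* Let $a_{i_1}^2=b_{j_1}^2=1+\eta$ and $a_{i_2}^2=b_{j_2}^2=1-\eta$, and let all other coordinates of the positive vectors $a,b$ be $1$. The matrix $ab^\top$ is $\nu$-flat for small $\eta$.

*The cycles.* Let $f_1(\xi,\beta)$ be the loss on $R\times T$ when $u_R=\xi$ and $v_T=\beta$. Normalise $\beta_0=1$. For $i=(k,l)$, the optimal row variable is

$$
\xi_i=a_i\,\frac{\overline{\beta_k+\beta_{k+1}}}{|\beta_k|^2+|\beta_{k+1}|^2}.
$$

Write $\beta_{k+1}/\beta_k=e^{h_k+\mathrm i\theta_k}$. Since $\sum_la_{(k,l)}^2=N$ for every $k$, the resulting loss is

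$$
N\sum_k\Big(1-\frac{\cos\theta_k}{\cosh h_k}\Big).
$$

Let $\zeta=e^{2\pi\mathrm i/5}$. Near $\beta_k=\zeta^k$, the variables $(h_k,\theta_k)$ are constrained only by $\sum_kh_k=0$ and $\sum_k\theta_k=2\pi m$. At $h_k=0$, $\theta_k=2\pi/5$, the constrained gradient vanishes, and the Hessian is $N\cos(2\pi/5)$ times the identity. Thus $f_1$ has a nondegenerate local minimum at

$$
\beta_k=\zeta^k,\qquad\xi_{(k,l)}=\chi\,a_{(k,l)}\zeta^{-k},\qquad\chi=(1+\bar\zeta)/2 .
$$

The same holds for the loss $f_2(u_S,v_{R'})$ on $S\times R'$, with the normalisation $(u_S)_0=1$. Write $w=(\xi,\beta,u_S,v_{R'})$, and let $w_\eta$ be the point formed by these two local minima.

*The coupling.* For $t\in\mathbb C^*$, put $u_R=t\xi$ and $v_T=\beta/t$. Up to the global rescaling symmetry of $f$, the pairs $(w,t)$ parametrise all points with $(u_S)_0\ne0$ and $(v_T)_0\ne0$. In these coordinates, $f$ becomes

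$$
\Phi_\eta(w,t)=f_1+f_2+\sum_{i,j}(A_0)_{ij}a_i^2b_j^2-2\operatorname{Re}\big(t\,\Gamma_\eta(w)\big)+|t|^2\sum_{i,j}(A_0)_{ij}|\xi_iv_j|^2,
$$

where $\Gamma_\eta(w)=\sum_{i,j}(A_0)_{ij}\,a_i\xi_i\,b_jv_j$. This formula extends smoothly to $t=0$.

Both $A_0$ and its transpose annihilate the vector $(\zeta^{-k})_{(k,l)}$. It follows that $\Gamma_0(w)=O(\|w-w_0\|^2)$. Hence $(w_0,0)$ is a critical point of $\Phi_0$ with positive definite Hessian.

For small $\eta$, the function $\Phi_\eta$ is therefore strictly convex on a fixed ball around $(w_0,0)$. By the implicit function theorem it has a critical point $(w',t')$ in this ball, which tends to $(w_0,0)$ as $\eta\to0$.

Suppose that $\eta\ne0$ and $t'=0$. Then $w'$ and $w_\eta$ are both critical points of the strictly convex function $\Phi_\eta(\cdot,0)$, so they coincide. Criticality in $t$ then requires $\Gamma_\eta(w_\eta)=0$. But (15) gives $\Gamma_\eta(w_\eta)=2\chi^2\eta^2\ne0$.

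So $t'\ne0$, and $(w',t')$ represents a local minimum of $f$ at a finite point. Rescaling its factors to equal norms gives a local minimum of $F$.

As $\eta\to0$, the loss on $R\times R'$ alone tends to $5mN(d-2)$, while $\|ab^\top\|_\Omega^2$ tends to $nd=5mN(d+2)$. The ratio $(d-2)/(d+2)$ exceeds $1-4/d$, so any sufficiently small $\eta\ne0$ will do. ∎

*Proof of Proposition 4.5.* Let $N_j$ be the set of neighbours of column $j$. The hypothesis gives a number $\theta<1/4$ such that

$$
\sum_{i\in N_j\setminus N_k}a_i^2\le\nu^2(n-|N_k|)\le\theta d_j\qquad\text{for all }j,k.
$$

Take a second-order critical point of $f_\varepsilon$, and multiply $u,v$ by $e^{\mathrm i\varphi},e^{-\mathrm i\varphi}$. The quantity $\max_jc_j+\min_jc_j$ is continuous in $\varphi$ and changes sign when $\varphi$ increases by $\pi$. Choose $\varphi$ where it vanishes, and choose $j,k$ with $c_j=-c_k=\max_l|c_l|$.

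If $\sum_{i\in N_j\cap N_k}a_i\operatorname{Im}u_i\le0$, then Cauchy–Schwarz gives

$$
\operatorname{Im}m_j\le\sum_{i\in N_j\setminus N_k}a_i|u_i|\le\sqrt{\theta d_jE_j}.
$$

Otherwise the same argument gives $-\operatorname{Im}m_k\le\sqrt{\theta d_kE_k}$. In both cases $c_l^2\le\theta$ for every $l$. Inequality (8) now implies (10) with $\Theta=\|a\|^2/(1-4\theta)$, and Lemma 4 completes the proof. ∎
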